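\documentclass[5p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[vlined]{algorithm2e}

\newcommand{\UWWCM}{\textsc{Unique-Winner WCM}}
\newcommand{\CWWCM}{\textsc{Nonunique-Winner WCM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}
\title{A Short Proof That Weighted Schulze Voting\\ Is Easy to Manipulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M\"uller and Kosub showed that constructive weighted coalitional manipulation of Schulze voting, with strict rankings as votes, takes polynomial time for any numbers of candidates and manipulators. We give a shorter, self-contained proof that uses a single elimination rule and covers the unique- and nonunique-winner models at once.
\end{abstract}

\begin{keyword}
computational social choice; Schulze voting; coalitional manipulation
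\end{keyword}
\end{frontmatter}

\section{Introduction}

The Schulze voting rule \cite{schulze} compares two candidates by the strongest chains of pairwise majorities leading from each to the other. It is among the most widely used Condorcet methods.

Strategic voting cannot be ruled out in general \cite{gibbard,satterthwaite}, so one asks whether a successful strategy is at least hard to find \cite{btt}. For coalitions of weighted voters, many rules offer this protection \cite{csl}. The Schulze rule does not.

Parkes and Xia \cite{px} gave a polynomial algorithm for one unweighted manipulator who wants to make a given candidate the unique winner. Gaspers \emph{et al.}\ \cite{gknw} handled unweighted coalitions of any size. For weighted coalitional manipulation (WCM), they and Hemaspaandra, Lavaee and Menton \cite{hlm} obtained polynomial algorithms when the number of candidates is bounded. M\"uller and Kosub \cite{mk} removed that restriction, and their proof is the simplest we know of. Following \cite{gknw}, it attaches a bound $U(x)$ to each candidate and lowers these bounds by two interacting rules until neither applies. Each rule is proved sound, and the number of updates is bounded by counting possible values. An extremal argument then shows that an auxiliary graph has a spanning arborescence, which is sorted topologically to give a vote.

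We prove the same theorem without a fixed-point iteration. A single rule eliminates the candidates and assigns the values $U(x)$ from smallest to largest, each exactly once. Termination is then evident. The paths needed for the vote are already present at the moment a value is reached, so the extremal argument and the arborescence are not needed either. What remains is one short lemma for each direction, and these two lemmas serve both winner models.

Several ideas are borrowed. Bounding the strengths of paths back to the preferred candidate, the reasons why such bounds propagate, and letting all manipulators vote in the order of the bounds come from \cite{gknw,mk}. Elimination under a rising threshold is familiar from the computation of Schulze winners, where it goes back to Schulze's Schwartz set heuristic (see \cite{fgn,svx}). Removing an unreachable vertex along with all that it forces resembles the classical algorithm for B\"uchi games (see \cite{ch}). Given the majority graph, our algorithm takes $O(m^3)$ steps for $m$ candidates, against $O(m^5)$ in \cite{mk}. We do not claim this bound as new: \cite{mk} attributes a cubic bound to M\"uller's thesis \cite{mueller}, which we have not seen.

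\section{The Schulze voting rule}

\emph{Voting.}
There are a set $X$ of $m$ candidates and $n$ voters. Voter $i$ has a positive integer weight $w_i$, written in binary, and casts a \emph{vote}, which is a strict ranking of all of $X$. The votes and weights together form a \emph{profile}. We assume $m\ge2$, as everything below is trivial for one candidate.

\bigskip

\emph{Weighted majority graph.}
Let $K$ be the complete directed graph on $X$. A profile gives each edge $(x,y)$ a \emph{margin} $\omega(x,y)$: the total weight of the voters who rank $x$ above $y$, less the total weight of the others.

\bigskip

\emph{Schulze method.}
For any edge weights $\omega$ on $K$, the \emph{strength} of a path is the least weight of its edges. We write $S[\omega](x,y)$ for the greatest strength of an $(x,y)$-path, with $S[\omega](x,x)=\infty$. If only paths inside a set $A\subseteq X$ are allowed, we write $S_A[\omega](x,y)$. Joining paths shows that $S=S[\omega]$ satisfies
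\begin{equation}\label{eq:join}
S(x,z)\ge\min\{S(x,y),S(y,z)\}.
\end{equation}
When $\omega$ gives the margins of a profile, $x$ \emph{beats} $y$ if $S(x,y)>S(y,x)$. The \emph{Schulze winners} are the unbeaten candidates.

The next fact is well known \cite{px,schulze}. We include the usual proof so that the note is self-contained.

\begin{proposition}\label{prop:unique}
A candidate is the unique Schulze winner if and only if it beats all other candidates.
\end{proposition}

\begin{proof}
Let $x$ beat $y$, let $y$ beat $z$, and let $\mu$ be the smaller of $S(x,y)$ and $S(y,z)$. If $S(z,x)\ge\mu$, then \eqref{eq:join} gives $S(x,y)>S(y,x)\ge\mu$ and $S(y,z)>S(z,y)\ge\mu$, which is absurd. So $S(z,x)<\mu\le S(x,z)$, and beating is a strict partial order. As $X$ is finite, every non-winner is beaten by a winner, so a sole winner beats all others. The converse is clear.
\end{proof}

\section{Constructive Manipulation in the Unique-Winner Model}\label{sect:unique}

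The first $k$ voters have cast their votes. The remaining voters, the \emph{manipulators}, know these votes and want a candidate $c$ to win.

\bigskip

\noindent
\begin{tabular}{p{.15\linewidth}p{.75\linewidth}}
\textsl{Problem:} & \UWWCM\\
\textsl{Instance:} & Candidates $X$, a candidate $c\in X$, weights $w_1,\dots,w_n$, and the votes of voters $1,\dots,k$\\
\textsl{Task:} & Choose votes for voters $k+1,\dots,n$ that make $c$ the unique Schulze winner, or report that this is impossible
\end{tabular}

\bigskip

Let $\omega^\circ$ give the margins of the first $k$ votes, and let $W=w_{k+1}+\dots+w_n$. We prove Theorem~2 of \cite{mk}, together with the construction of the votes.

\begin{theorem}\label{thm:unique}
From any \UWWCM\ instance, one can compute in polynomial time a function $U:X\to\mathbb Z$ and a vote $\zeta$ for which the following are equivalent:
\begin{enumerate}
\item The manipulators can make $c$ the unique Schulze winner.
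\item $U(x)>\omega^\circ(x,c)-W$ for every $x\ne c$.
\item If all manipulators cast $\zeta$, then $c$ is the unique Schulze winner.
\end{enumerate}
\end{theorem}

The idea is to look at the candidate $x$ that is hardest to reach from $c$. If $c$ is to win, then $x$ must have no strong path back to $c$, and neither may any candidate to which $x$ is certain to have a strong path. We eliminate all these candidates and repeat with the rest. The manipulators then put those eliminated at the lowest thresholds at the bottom of their vote.

Subsection~\ref{subsect:necessity} computes $U$ and shows $1\Rightarrow2$. Subsection~\ref{subsect:sufficiency} computes $\zeta$ and shows $2\Rightarrow3$. The implication $3\Rightarrow1$ is trivial.

\subsection{Computing $U$ by elimination}\label{subsect:necessity}

\emph{Notation.}
Put $\delta=1$. The algorithm and both lemmas work for any integer $\delta\ge0$, and Sect.~\ref{sect:nonunique} will take $\delta=0$. A choice of votes for the manipulators is \emph{successful} if the margins $\omega$ of the full profile satisfy
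\[
S[\omega](c,x)\ge S[\omega](x,c)+\delta\quad\text{for all }x\ne c.
\]
By Proposition~\ref{prop:unique}, statement~1 says that a successful choice exists. Define the edge weights
\[
\omega^+=\omega^\circ+W,\qquad \omega^-=\omega^\circ-W+\delta.
\]
However the manipulators vote, every edge satisfies
\begin{equation}\label{eq:box}
\omega\le\omega^+\qquad\text{and}\qquad\omega+\delta\ge\omega^-.
\end{equation}
Statement~2 says that $U(x)\ge\omega^-(x,c)$ for all $x\ne c$.

\bigskip

\noindent
\emph{Algorithm.}
Algorithm~\ref{alg:U} keeps a set $A$ of remaining candidates and a threshold $t$ that never decreases. We call one pass through its while loop a \emph{round}.

\begin{algorithm}
\caption{Elimination of candidates\label{alg:U}}
\KwIn{Edge weights $\omega^+,\omega^-$ on $K$, candidate $c$}
\KwOut{Function $U:X\to\mathbb Z$}
$A\leftarrow X$; $t\leftarrow-\infty$\;
\While{$A\ne\{c\}$}{
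  choose $x\in A\setminus\{c\}$ minimizing $S_A[\omega^+](c,x)$\;
  $t\leftarrow\max\{t,\ S_A[\omega^+](c,x)\}$\;
  \ForEach{$y\in A\setminus\{c\}$ with $S[\omega^-](x,y)>t$}{
    remove $y$ from $A$ and set $U(y)\leftarrow t$\;
  }
}
$U(c)\leftarrow t+1$\;
\Return $U$\;
\end{algorithm}

Each round removes at least $x$, because $S[\omega^-](x,x)=\infty$. So there are fewer than $m$ rounds. A round computes path strengths from the two sources $c$ and $x$, which takes $O(m^2)$ steps with the max--min version of Dijkstra's algorithm. With the computation of $\omega^\circ$, the total is $O(nm^2+m^3)$ operations on integers of polynomial length.

\begin{lemma}\label{lemma:necessity}
If a successful choice of votes exists, then $U(x)\ge\omega^-(x,c)$ for all $x\ne c$.
\end{lemma}

\begin{proof}
Let $\omega$ give the margins after a successful choice, and put $b(y)=S[\omega](y,c)+\delta$. For $y\ne c$ we have $b(y)\ge\omega^-(y,c)$ by \eqref{eq:box}. It thus suffices to show, by induction on the rounds, that every removed candidate $y$ has $b(y)\le U(y)$.

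Consider a round that starts with the set $A$, chooses $x$, and sets the threshold to $t$. Let $B=\{y\in X\mid b(y)>t\}$. Candidates removed earlier have $b\le U\le t$, so $B\subseteq A$. Moreover, \eqref{eq:join} shows:
\begin{quote}
A path that ends in $B$ and has $\omega+\delta>t$ on all its edges lies entirely in $B$.
\end{quote}
Suppose that the round removes some $y\in B$. Then there is an $(x,y)$-path with $\omega+\delta\ge\omega^->t$ on all edges, so $x\in B$. By success, there is a $(c,x)$-path with $\omega\ge b(x)>t$ on all edges. This path also lies in $B$, and hence in $A$. So $S_A[\omega^+](c,x)>t$, contrary to the way $t$ was set.
\end{proof}

\subsection{Computing the vote by sorting}\label{subsect:sufficiency}

\emph{Algorithm.}
For $x\ne c$, call a $(c,x)$-path \emph{good} if all its edges have $\omega^+\ge U(x)$ and all its candidates have $U\ge U(x)$. To find one, take the set $A$ at the start of the round in which $t$ rose to $U(x)$. It contains $x$, all its members have $U\ge U(x)$, and $S_A[\omega^+](c,x)\ge U(x)$ because $U(x)$ was the minimum in that round.

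Let $d(x)$ be the least number of edges of a good $(c,x)$-path. The vote $\zeta$ ranks the candidates by decreasing $U$, breaking ties by increasing $d$ and then arbitrarily. In particular, $c$ comes first. One breadth-first search per candidate yields $d$, and thus $\zeta$, in $O(m^3)$ steps.

\begin{lemma}\label{lemma:sufficiency}
If $U(x)\ge\omega^-(x,c)$ for all $x\ne c$, then the choice in which all manipulators cast $\zeta$ is successful.
\end{lemma}

\begin{proof}
Let $\omega$ give the resulting margins. Then $\omega(y,z)=\omega^+(y,z)$ if $\zeta$ ranks $y$ above $z$, and $\omega(y,z)+\delta=\omega^-(y,z)$ otherwise. We show that every $x\ne c$ satisfies
\[
S[\omega](c,x)\ \ge\ U(x)\ \ge\ S[\omega](x,c)+\delta.
\]

The left inequality holds trivially for $x=c$, and we proceed by induction down the vote. Let $(y,x)$ be the last edge of a shortest good $(c,x)$-path. Either $U(y)>U(x)$, or $U(y)=U(x)$ and $d(y)<d(x)$. So $y$ is ranked above $x$. Hence $S[\omega](c,y)\ge U(y)\ge U(x)$ and $\omega(y,x)=\omega^+(y,x)\ge U(x)$, and \eqref{eq:join} completes the step.

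For the right inequality, take any $(x,c)$-path. Since $U(x)<U(c)$, it has an edge $(y,z)$ with $U(y)\le U(x)<U(z)$. We claim that $\omega^-(y,z)\le U(y)$. For $z=c$, this is the hypothesis. For $z\ne c$, the round that removed $y$ would otherwise have removed $z$ too, giving $U(z)=U(y)$. As $z$ is ranked above $y$, we get $\omega(y,z)+\delta=\omega^-(y,z)\le U(x)$. So the path has strength at most $U(x)-\delta$.
\end{proof}

This proves Theorem~\ref{thm:unique}.

\section{Constructive Manipulation in the Nonunique-Winner Model}\label{sect:nonunique}

Now $c$ may share the victory with other candidates.

\bigskip

\noindent
\begin{tabular}{p{.15\linewidth}p{.75\linewidth}}
\textsl{Problem:} & \CWWCM\\
\textsl{Instance:} & As for \UWWCM\\
\textsl{Task:} & Choose votes for voters $k+1,\dots,n$ that make $c$ a Schulze winner, or report that this is impossible
\end{tabular}

\bigskip

By definition, a choice of votes makes $c$ a Schulze winner exactly when it is successful for $\delta=0$. With this value, Lemmas~\ref{lemma:necessity} and~\ref{lemma:sufficiency} give Theorem~10 of \cite{mk}, again with the votes.

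\begin{theorem}\label{thm:nonunique}
From any \CWWCM\ instance, one can compute in polynomial time a function $U:X\to\mathbb Z$ and a vote $\zeta$ for which the following are equivalent:
\begin{enumerate}
\item The manipulators can make $c$ a Schulze winner.
\item $U(x)\ge\omega^\circ(x,c)-W$ for every $x\ne c$.
\item If all manipulators cast $\zeta$, then $c$ is a Schulze winner.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The theorem of M\"uller and Kosub follows from fewer than $m$ applications of one elimination rule and a sort. In either winner model, $O(nm^2+m^3)$ arithmetic operations decide whether a weighted coalition can make its candidate win a Schulze election with strict rankings. When it can, they also produce a single vote that succeeds if every member casts it.

\end{document}
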